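# Thresholds for Exponential Learning Rates of $l^1$-Regularized Kernel Classifiers with the Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong, Chen, and Yang proved polynomial learning rates for $l^1$-regularized kernel classifiers. They assumed an interior cone condition, a $C^s$ kernel, a lower mass exponent $\tau$, a variance power $\alpha$, and an approximation exponent $\beta$. We study the limits of these rates for the hinge loss, with $\alpha>0$ and $g=\beta/(1-\beta)$. The assumptions force the Bayes rule to be constant on each component of the input space precisely when $g>\tau$ and $g\ge\tau/(\alpha s)$. In that case it can be learned exponentially fast. Otherwise there is a kernel on the cube for which no method beats $m^{-1/(2-\alpha)}$ in the worst case. The $l^1$-regularized classifier itself converges exponentially when $g>\tau/\alpha$. For $g<\tau/\alpha$ and dimension at least two, we construct a problem on which its error is at least of order $m^{-1/(2-\alpha)}$, however the regularization parameter is chosen. For $C^\infty$ kernels and doubling marginals, a different classifier attains every exponent below $1$.

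## 1. Introduction

Consider a probability measure $\rho$ on $Z=X\times\{-1,1\}$, where $X\subset\mathbb R^n$ is compact. Write $\rho_X$ for its marginal and $f_\rho(x)=\mathbb E(y\mid x)$. With the convention $\operatorname{sgn}(0)=1$, the Bayes rule is $f_c=\operatorname{sgn}(f_\rho)$. The misclassification error $\mathscr R(\mathscr C)=\operatorname{Prob}\{\mathscr C(x)\ne y\}$ of a classifier $\mathscr C$ satisfies
$$\mathscr R(\mathscr C)-\mathscr R(f_c)=\int_{\{\mathscr C\ne f_c\}}|f_\rho|\,d\rho_X.\tag{1}$$
We call (1) the excess error.

Let $V(t)=(1-t)_+$ be the hinge loss and $\mathscr E(f)=\int V(yf(x))\,d\rho$. For an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ with empirical measure $\rho_{\mathbf z}$, put $\mathscr E_{\mathbf z}(f)=\int V(yf(x))\,d\rho_{\mathbf z}$. Let $K$ be a Mercer kernel on $X$, and write $K_x=K(x,\cdot)$.

**Definition 1.** On the span $\mathscr H_{K,\mathbf z}$ of $K_{x_1},\dots,K_{x_m}$, let $\Omega_{\mathbf z}(f)=\min\{\sum_i|a_i|:f=\sum_ia_iK_{x_i}\}$. The $l^1$-regularized classifier is the sign of any minimizer
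$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathscr H_{K,\mathbf z}}\{\mathscr E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{2}$$

Let $\mathscr H_0$ consist of the sums $f=\sum_ja_jK_{u_j}$ with $u_j\in X$ and $\sum_j|a_j|<\infty$. Its norm $\|f\|$ is the infimum of $\sum_j|a_j|$ over such representations. We write $\mathscr B_R=\{f:\|f\|\le R\}$ and $e(f)=\mathscr E(f)-\mathscr E(f_c)$.

Throughout, $X$ satisfies an interior cone condition: there are $\vartheta\in(0,\pi/2)$, $r_*\in(0,1]$, and unit vectors $\zeta(x)$ such that
$$C(x,r):=\{x+tw:|w|=1,\ w\cdot\zeta(x)\ge\cos\vartheta,\ 0\le t\le r\}\subset X$$
for all $x\in X$ and $r\le r_*$. The kernel is $C^s$ for an integer $s\ge2$, by which we mean that it is the restriction of a compactly supported $C^s$ function on $\mathbb R^{2n}$. Balls $B(x,r)$ are closed.

**Definition 2.** Fix $\tau\ge n$, $0<\alpha\le1$, $0<\beta<1$, and positive constants $c_\tau,c_\alpha,c_\beta$. The class $\mathscr P$ consists of the distributions satisfying
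$$\rho_X(B(x,r))\ge c_\tau r^\tau\qquad(x\in X,\ 0<r\le1),\tag{3}$$
$$\rho_X(A)\le c_\alpha\Big(\int_A|f_\rho|\,d\rho_X\Big)^\alpha\qquad(A\subset X\text{ Borel}),\tag{4}$$
$$D(\lambda):=\inf_{f\in\mathscr H_0}\{e(f)+\lambda\|f\|\}\le c_\beta\lambda^\beta\qquad(\lambda>0).\tag{5}$$
We put $g=\beta/(1-\beta)$.

These are the assumptions of Tong, Chen, and Yang [1] for the hinge loss. Condition (4) is Tsybakov's noise condition [2], and it is equivalent to their variance condition (see Section 2). Since $D\le1$, the case $\beta=1$ of (5) implies all smaller exponents.

The analysis of (2) and related schemes was developed in [3–5]; see [6] for later work on regression. The learning exponent in [1, Corollary 27] never exceeds $\min\{\beta,1/(2-\alpha)\}$, and it approaches this value for $C^\infty$ kernels [1, Remark 28]. The order $m^{-1/(2-\alpha)}$ is the usual parametric rate under (4) [2, 7].

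Exponential rates are known when $|f_\rho|$ is bounded away from zero [8, 9]. The closest work to ours is that of Cabannes and Vigogna [10], who dispense with that condition for support vector machines. Assuming a mass bound on each class, they show that an $R$-Lipschitz function with $e(f)\le cR^{-\tau/\alpha}$ is a Bayes classifier. In our notation, their mechanism operates for $g>\tau/\alpha$.

It is also known that learning assumptions can restrict one another. Smoothness of $f_\rho$ and low noise can prevent $f_\rho$ from crossing zero [9], and polynomial $L^2$ approximation by a $C^\infty$ kernel requires a smooth target [11]. Neither argument applies here, because $f_\rho$ is only measurable and the hinge loss allows arbitrarily large values where the labels are deterministic.

We prove three results.

1. The assumptions force $f_c$ to be constant on the components of $X$ exactly when $g>\tau$ and $g\ge\tau/(\alpha s)$. This is also the exact condition under which they guarantee that some algorithm learns exponentially fast (Theorem 15).
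2. Scheme (2) converges exponentially for $g>\tau/\alpha$, by an adaptation of [10]. This threshold cannot be lowered when $n\ge2$, even for $C^\infty$ kernels and an oracle choice of $\lambda$ (Theorem 16).
3. For $C^\infty$ kernels and doubling marginals, every exponent below $1$ is attainable, however small $\alpha$ and $\beta$ are (Theorem 17).

For $C^\infty$ kernels, $n\ge2$, and a marginal density between two positive constants, the results combine as follows. The upper bounds hold for every admissible $X$ and $K$, and the lower bounds are proved for particular ones.

| Range of $\beta$ | Scheme (2) with the best $\lambda$ | Best algorithm |
|---|---|---|
| $\beta\le 1/2$ | no faster than $m^{-1/(2-\alpha)}$ | $m^{-1+o(1)}$ |
| $1/2<\beta<n/(n+\alpha)$ | no faster than $m^{-1/(2-\alpha)}$ | exponential |
| $\beta>n/(n+\alpha)$ | exponential | exponential |

## 2. Preliminaries

Positive constants $c,C$ may change from line to line. They may depend on $X$, $K$, and the exponents and constants in the hypotheses, but not on $m$. Lebesgue measure is denoted by $|A|$, and $\pi(f)$ is the truncation of $f$ to $[-1,1]$.

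**Lemma 3.** *For every measurable $f$,*
$$e(f)=\int|\pi(f)-f_c|\,|f_\rho|\,d\rho_X+\int(-1-yf(x))_+\,d\rho.\tag{6}$$
*If (4) holds, then for $0<t\le1$,*
$$\rho_X\{ff_c\le1-t\}\le c_\alpha\big(e(f)/t\big)^\alpha,\qquad\rho\{yf(x)\le-1-t\}\le e(f)/t.\tag{7}$$

*Proof.* We have $V(u)=1-\pi(u)+(-1-u)_+$, and integration gives (6). Its first term, together with (4), gives the first bound in (7). Its second term gives the other. □

For $|f|\le1$, put $u=|f-f_c|$. The variance condition of [1] then reads $\int u^2d\rho_X\le C(\int u|f_\rho|\,d\rho_X)^\alpha$. Indicator functions $u$ give (4). The converse follows by applying (4) to the sets $\{u>t\}$, integrating in $t$, and using Jensen's inequality.

Taking $\lambda$ of order $R^{-1/(1-\beta)}$ shows that, up to constants, (5) is equivalent to
$$\text{for each }R\ge1\text{ there is }f_R\in\mathscr B_R\text{ with }e(f_R)\le CR^{-g}.\tag{8}$$
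It suffices to check (8) along an increasing sequence $R_j\to\infty$ with bounded ratios.

**Definition 4.** A function $f$ is *$\xi$-polynomial* on a ball $B$ of radius $r$ if some polynomial $p$ of degree at most $s$ satisfies $|f-p|+r|\nabla(f-p)|\le\xi$ on $B$.

The derivatives of $K$ of order $s$ are uniformly continuous. By Taylor's formula, there is therefore a bounded nondecreasing function $\omega$, with $\omega(0+)=0$, such that each $f\in\mathscr B_R$ has an extension to $\mathbb R^n$ satisfying
$$|\nabla f|\le CR,\qquad f\text{ is }R\,\omega(r)r^s\text{-polynomial on every ball of radius }r.\tag{9}$$
We call functions satisfying (9) *$R$-regular*.

We need the Remez inequality of Brudnyi and Ganzburg [12]. If $p$ is a polynomial of degree at most $s$, $B$ is a ball, and $A\subset B$ has positive measure, then
$$\sup_B|p|\le(4n|B|/|A|)^s\sup_A|p|.\tag{10}$$

**Lemma 5.** *Let $f$ be $\xi$-polynomial on a ball $B$ of radius $r$, with $\xi\le1/2$.*

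(i) *If $A\subset B$ and $|A|\ge a|B|>0$, then $r\sup_B|\nabla f|\le C_a(1+\sup_A|f|)$, where $C_a$ depends only on $a,n,s$.*

(ii) *If $f$ has a zero in $B$, then for $\delta>0$,*
$$\big|\{x\in B:\big||f(x)|-1\big|\le\delta\}\big|\le C(\delta+\xi)^{1/s}|B|.$$

*Proof.* Let $p$ be the approximating polynomial. Equivalence of norms and scaling give $r\sup_B|\nabla p|\le C\sup_B|p|$, so (i) follows from (10).

In (ii), each of $p\mp1$ has supremum norm at least $1/2$ on $B$. It is bounded by $\delta+\xi$ on $B\cap\{|f\mp1|\le\delta\}$. Apply (10) to these two sets. □

**Lemma 6.** *The set $X$ has finitely many connected components. Each contains a ball of radius $cr_*$, and any two of its points are joined by a rectifiable path in $X$.*

*Proof.* Call two points equivalent if such a path joins them. Every class contains a cone, and hence a ball of radius $cr_*$. So there are finitely many classes.

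Suppose that points $u_j$ of one class converge to $u$. Along a subsequence, $\zeta(u_j)\to\zeta$. The cone at $u$ with axis $\zeta$ lies in $X$ because $X$ is closed, and it meets $C(u_j,r_*)$ for large $j$. Thus the classes are closed, and they are the components. □

## 3. Ruling Out a Decision Boundary

A function with small $e(f)$ can exceed $1$ only where nearly all labels are $+1$. At such places, any other good function must be almost $1$ or larger. The following estimate expresses this without using the noise condition.

**Lemma 7.** *Assume (3). Let $f,h$ be $R$-regular with $R\ge1$, and let $0<\delta\le1$. If $f(x)\ge1+\delta$ and $h(x)\le1-\delta$ at some $x\in X$, then*
$$e(f)+e(h)\ge c\,\delta^{1+\tau}R^{-\tau}.$$
*The same holds if $f(x)\le-1-\delta$ and $h(x)\ge-1+\delta$.*

*Proof.* By symmetry we treat the first case. On $A=X\cap B(x,c\delta/R)$ we have $f\ge1+\delta/2$ and $h\le1-\delta/2$. Let $A_1=A\cap\{f_\rho\le1/2\}$.

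On $A_1$ the label $-1$ has probability at least $1/4$, so the second term of (6) gives $e(f)\ge\delta\rho_X(A_1)/8$. The first term gives $e(h)\ge\delta\rho_X(A\setminus A_1)/4$. Add these bounds and use (3). □

If the Bayes rule changes sign, (4) forces better and better approximants to cross zero more and more steeply. We show that Lemma 7 prevents this on a suitably chosen ball.

**Proposition 8.** *Assume (3) and (4), and let $f_k$ be $2^k$-regular functions with $e(f_k)=O(2^{-kg})$. If $g>\tau$ and $g\ge\tau/(\alpha s)$, then $f_c$ is $\rho_X$-almost everywhere constant on each component of $X$.*

*Proof.* Put $t_k=2^{-kg\alpha/\tau}$, so that $2^kt_k^s\le1$. We first record two facts.

Suppose $f_k$ vanishes at $v\in X$ and $|\nabla f_k|\le M/r$ on $B(v,r)$, where $r\le1\le M$. Then $|f_k|\le1/2$ on $B(v,r/(2M))$. By (3) and (7),
$$r\le C_0Mt_k.\tag{11}$$

Next put $\delta_i=C_12^{-i(g-\tau)/(1+\tau)}$, with $C_1$ large. For all large $i$, Lemma 7 gives:

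(*) At no point of $X$ is one of $f_i,f_{i+1}$ at least $1+\delta_{i+1}$ while the other is at most $1-\delta_{i+1}$. The same is true of $-f_i,-f_{i+1}$.

Suppose that $f_c$ takes both values with positive probability in one component. By (7) and the Borel–Cantelli lemma, this component contains points $x_+,x_-$ such that $\pm f_l(x_\pm)>1/2$ for all $l\ge k_0$. Fix a large $k\ge k_0$ and define the disjoint compact sets
$$U_\pm=\{x\in X:\pm f_k(x)\ge2\}\cup\{x_\pm\}.$$
By Lemma 6 and the Arzelà–Ascoli theorem, there is a shortest path $\Gamma$ in $X$ from $U_-$ to $U_+$. Denote its length by $\ell>0$ and its endpoints by $u_\pm\in U_\pm$. It contains a zero $v$ of $f_k$.

*Step 1: the path is short.* Let $r=\min\{\ell,Ht_k\}$, where the constant $H$ is chosen below. Take a subarc of length $r$ containing $v$. Let $x$ be its midpoint, and put $B=B(x,2r)$.

The distance along $\Gamma$ from $x$ to either endpoint is at least $r/2$. Hence $|f_k|<2$ on $C(x,r/3)$, since a point of $U_+\cup U_-$ in this cone would give a shorter path.

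By (9), $f_k$ is $(2H)^s\omega(2Ht_k)$-polynomial on $B$, and this quantity is below $1/2$ for large $k$. Lemma 5(i) gives $|\nabla f_k|\le M/r$ on $B$, with $M\ge1$ independent of $H$ and $k$. Choose $H>C_0M$. Then (11) gives $r<Ht_k$. Thus $r=\ell$ and $\Gamma\subset B(x,r/2)$.

*Step 2: the crossing cannot become steeper.* Put
$$S_0=C\big(v,r/(2M)\big),\qquad S_\pm=C\big(u_\pm,r/(2M)\big),\qquad\Lambda=\Gamma\cup S_+\cup S_-.$$
Each of these cones has volume $a|B|$, with $a>0$ independent of $k$. The set $\Lambda\subset X\cap B(x,r)$ is connected. We have $|f_k|\le1/2$ on $S_0$. For each sign, either $u_\pm=x_\pm$ or $\pm f_k\ge3/2$ on $S_\pm$.

With $C_{a/2}$ from Lemma 5(i), set $M'=\max\{1,2C_{a/2}\}$ and $H'=\max\{H,C_0M'\}$. We claim that, if $k$ is large enough, then for every $l\ge k$,
$$f_l\text{ has a zero in }\Lambda,\qquad r\le H't_l.\tag{12}$$
This is a contradiction, since $r>0$ is fixed and $t_l\to0$.

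The claim holds for $l=k$. Assume it for $k,\dots,l-1$. Then $2^lr^s\le2(H')^s$. So for $k\le i\le l$, the function $f_i$ is $\xi_i$-polynomial on $B$, where
$$\xi_i=2^{i-l+1}(2H')^s\,\omega(2Ht_k).$$
Both $\delta_i$ and $\xi_i$ are geometric in $i$. Therefore
$$\sum_{i=k}^l(\delta_i+\xi_i)^{1/s}\le C\big(\delta_k^{1/s}+H'\omega(2Ht_k)^{1/s}\big).\tag{13}$$
The right side does not depend on $l$ and tends to zero as $k\to\infty$.

Let $N_i=\{w\in B:||f_i(w)|-1|\le\delta_i\}$. By (13) and Lemma 5(ii), we may assume that $k$ was fixed so large that $\delta_i,\xi_i\le1/2$, and that the sets $N_i$ with $k\le i\le l$ for which $f_i$ has a zero in $B$ have total volume at most $a|B|/2$. By induction, this includes $N_k,\dots,N_{l-1}$.

We show that $f_l$ takes a positive value in $\Lambda$. This is clear if $u_+=x_+$. Otherwise, choose $w\in S_+\setminus\bigcup_{i=k}^{l-1}N_i$. Repeated use of (*) gives $f_{l-1}(w)>1+\delta_{l-1}$, and one more use gives $f_l(w)>1-\delta_l>0$. In the same way, $f_l$ takes a negative value in $\Lambda$. So it has a zero $v'\in\Lambda$.

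The volume bound now includes $N_l$. By (*), $|f_l|<1$ on $S_0\setminus\bigcup_{i=k}^lN_i$, a set of volume at least $a|B|/2$. Lemma 5(i) gives $|\nabla f_l|\le M'/r$ on $B\supset B(v',r)$. By (11), $r\le C_0M't_l\le H't_l$. This proves (12). □

When the marginal has a density bounded below, the dimension drops out of the threshold.

**Corollary 9.** *Let $\rho\in\mathscr P$, and suppose that $\rho_X$ has a Lebesgue density bounded below on $X$ by a positive constant. If $g>\max\{1,1/(\alpha s)\}$, then $f_c$ is almost everywhere constant on each component of the interior of $X$.*

*Proof.* Choose $g'<g$ and $0<\alpha'<\alpha$ with $g'>\max\{1,1/(\alpha's)\}$, and put $q=\alpha'/(1-\alpha')$. Applying (4) to the sets $\{|f_\rho|\le t\}$ shows that $|f_\rho|^{-q}$ is $\rho_X$-integrable.

Take $f_k$ from (8) with $R=2^k$, and let
$$e_k(x)=\mathbb E\big[V(yf_k(x))-V(yf_c(x))\mid x\big]\ge0.$$
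Then $\Theta=|f_\rho|^{-q}+\sum_k2^{kg'}e_k$ is $\rho_X$-integrable, and hence Lebesgue integrable on $X$.

Fix a cube $Q\subset X$. By Fubini's theorem, $\Theta$ is integrable on almost every chord $I$ of $Q$ parallel to a given edge. Give such a chord the uniform marginal and the regression function $f_\rho|_I$. This one-dimensional problem satisfies (3) with $\tau=1$. By Hölder's inequality, it satisfies (4) with exponent $\alpha'$. The restrictions $f_k|_I$ are $2^k$-regular and have excess hinge risk $O(2^{-kg'})$.

By Proposition 8, $f_c$ is almost everywhere constant on $I$. This holds in each edge direction, so $f_c$ is almost everywhere constant on $Q$. Chains of overlapping cubes finish the proof. □

## 4. Estimating the Disagreement Set

A decision boundary may exist below the threshold of Section 3. Near it, however, good approximants must be large, and large values indicate nearly deterministic labels. We now use this to learn faster than the parametric rate.

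**Definition 10.** The marginal is *doubling* if $\rho_X(B(x,2r))\le c_d\,\rho_X(B(x,r))$ for all $x\in X$ and $r>0$.

By the cone condition, any density between two positive constants gives a doubling marginal.

**Lemma 11.** *Let $\rho_X$ be doubling and satisfy (3). For $f,h\in\mathscr B_R$ with $R\ge1$, put*
$$\Delta=\{x\in X:f(x)h(x)\le0\},\qquad O=\{x\in X:\tfrac12<|f(x)|<2,\ \tfrac12<|h(x)|<2\}.$$
*There are constants $c_0,C>0$ such that $\rho_X(\Delta)\le c_0R^{-\tau/s}$ implies $\rho_X(\Delta)\le C\rho_X(\Delta\setminus O)$.*

*Proof.* Choose $r_0=cR^{-1/s}\le r_*$ so that $f$ and $h$ are $\frac12$-polynomial on all balls of radius at most $r_0$. If $c_0$ is small, (3) shows that no cone $C(x,r_0)$ is contained in $\Delta$.

Let $x\in\Delta\cap O$. Then $C(x,r_0)$ contains a zero of $fh$. Take one, $v$, nearest to $x$, and put $r=r(x)=|v-x|>0$ and $Q=C(x,r)$. By continuity, $Q\subset\Delta$. By symmetry we may assume $f(v)=0$.

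Let $M=\max_Q|f|$. Lemma 5(i) gives $|\nabla f|\le C(1+M)/r$ on $Q$. If $M\le3$, then $|f|\le1/2$ on $Q\cap B(v,cr)$. If $M>3$, then $|f|\ge2$ on $Q\cap B(v',cr)$, where $v'$ is a point of $Q$ at which $|f|=M$.

The cone $Q$ is convex, has diameter at most $2r$, and contains a ball of radius comparable to $r$. Shrinking that ball toward $v$ or $v'$ gives a ball $B_x\subset Q\setminus O$ of radius $c'r$. By doubling,
$$\rho_X(B(x,5r))\le C\rho_X(B_x)\le C\rho_X\big(B(x,r)\cap(\Delta\setminus O)\big).$$
Vitali's covering lemma gives countably many disjoint balls $B(x,r(x))$ whose fivefold enlargements cover $\Delta\cap O$. Summing over them proves the lemma. □

Our classifier uses pairwise comparisons on a net, a general device of Le Cam and Birgé (see [13]). Set
$$\epsilon=m^{-\alpha gs/(\alpha gs+n)},\qquad R=\epsilon^{-1/(\alpha g)},\qquad\text{so that }R^{n/s}=m\epsilon.$$
The unit ball of $C^s$ on a cube has logarithmic covering number $O(t^{-n/s})$ at radius $t$ in the uniform norm [14]. Hence $\mathscr B_R$ contains a uniform $\frac14$-net $\mathcal N$ with $\log\#\mathcal N\le Cm\epsilon$. For $f,h\in\mathcal N$, define
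$$A_f=\{(x,y):|f(x)|\le\tfrac12\text{ or }yf(x)\le-2\},$$
$$W_{f,h}=\{(x,y):f(x)h(x)\le0,\ |h(x)|\ge2\},$$
and $\mathscr R_{\mathbf z}(f)=\rho_{\mathbf z}\{y\ne\operatorname{sgn}f(x)\}$. Let $\hat f$ minimize over $\mathcal N$ the criterion
$$\Psi(f)=\rho_{\mathbf z}(A_f)+\Big(\mathscr R_{\mathbf z}(f)-\min_{\mathcal N}\mathscr R_{\mathbf z}\Big)^2+\max_{h\in\mathcal N}\big(\rho_{\mathbf z}(W_{f,h})-8\rho_{\mathbf z}(A_h)\big)_+.\tag{14}$$

**Proposition 12.** *Let $\rho\in\mathscr P$ have a doubling marginal, and suppose $s>2\tau/(\alpha^2g)$. With confidence $1-e^{-m\epsilon}$,*
$$\mathscr R(\operatorname{sgn}\hat f)-\mathscr R(f_c)\le\rho_X\{\operatorname{sgn}\hat f\ne f_c\}\le C\epsilon.$$

*Proof.* We may assume $m$ is large. Apply Bernstein's inequality and a union bound to all the sets $A_f$, $W_{f,h}$, and $\{y\ne\operatorname{sgn}f(x)\}$. With the stated confidence, each such set $A$ satisfies
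$$\rho_{\mathbf z}(A)\le2\rho(A)+C\epsilon,\qquad\rho(A)\le2\rho_{\mathbf z}(A)+C\epsilon,\qquad|\rho_{\mathbf z}(A)-\rho(A)|\le C\sqrt\epsilon.\tag{15}$$

Choose $f^*\in\mathcal N$ within $1/4$ of the function $f_R$ in (8). By (7),
$$\rho_X\{f^*f_c\le\tfrac12\}+\rho(A_{f^*})\le C\epsilon.\tag{16}$$
On $W_{f^*,h}$, either $f^*f_c\le0$ or $hf_c\le-2$. Since $y=f_c(x)$ with conditional probability at least $1/2$,
$$\rho(W_{f^*,h})\le C\epsilon+2\rho(A_h)\qquad(h\in\mathcal N).\tag{17}$$

Inequalities (15)–(17) give $\Psi(f^*)\le C\epsilon$. So each of the three terms of $\Psi(\hat f)$ is at most $C\epsilon$. Using (15)–(17) again, we obtain
$$\rho(A_{\hat f})+\rho(W_{\hat f,f^*})+\rho(W_{f^*,\hat f})\le C\epsilon,\qquad\mathscr R(\operatorname{sgn}\hat f)-\mathscr R(f_c)\le C\sqrt\epsilon.\tag{18}$$

Form $\Delta$ and $O$ for the pair $\hat f,f^*$. By (4), (16), and (18),
$$\rho_X(\Delta)\le C\epsilon^{\alpha/2}=CR^{-\alpha^2g/2}=o(R^{-\tau/s}).$$
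Thus Lemma 11 applies. The set $(\Delta\setminus O)\times\{-1,1\}$ is contained in $A_{\hat f}\cup A_{f^*}\cup W_{\hat f,f^*}\cup W_{f^*,\hat f}$. Hence $\rho_X(\Delta)\le C\epsilon$, and (16) completes the proof. □

## 5. Constructing Lower Bounds

Write $\sigma(x)$ for the sum of the coordinates of $x$. Fix a $C^\infty$ function $\phi$ with $0\le\phi\le1$ that equals $1$ on $B(0,1/2)$ and is supported in $B(0,1)$.

We first show that Proposition 8 is optimal. The two-point testing argument is standard; the point is to make it compatible with (3) and (5).

**Proposition 13.** *Suppose $g\le\tau$ or $g<\tau/(\alpha s)$. On $X=[0,1]^n$ there are a $C^s$ Mercer kernel and constants $c_\tau,c_\alpha,c_\beta$ such that $\mathscr P$ contains distributions whose Bayes rule is not almost everywhere constant, and every learning algorithm $\mathbf z\mapsto\mathscr C_{\mathbf z}$ satisfies*
$$\sup_{\rho\in\mathscr P}\mathbb E\big[\mathscr R(\mathscr C_{\mathbf z})-\mathscr R(f_c)\big]\ge\tfrac1{16}m^{-1/(2-\alpha)}\qquad(m\ge1).$$

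*Proof.* Let $\mu$ be the probability measure on $X$ with density proportional to $\sigma^{\tau-n}$. It satisfies (3), and $\mu\{\sigma\le t\}\le Ct^\tau$.

Put $\epsilon=m^{-1/(2-\alpha)}$ and $w=\epsilon^\alpha/2$. Define $\rho^+$ and $\rho^-$ to have marginal $(1-w)\mu+w\delta_0$, with $f_{\rho^\pm}(0)=\pm\epsilon^{1-\alpha}/2$. The atom satisfies (4) with an absolute constant. Away from the origin, the two regression functions are equal and positive, as specified below. In both cases the constant function $1$ is a kernel section, which verifies (8) for $\rho^+$.

*Case $g\le\tau$.* Set $f_{\rho^\pm}=1$ away from the origin, and take $K(x,u)=1+x\cdot u$. Condition (4) is immediate. Under $\rho^-$, the function $R\sigma-1$ has norm at most $2R+1$ and excess hinge risk at most $2\mu\{\sigma\le2/R\}\le CR^{-\tau}$. This proves (8).

*Case $g<\tau/(\alpha s)$.* Set $f_{\rho^\pm}=(\sigma/n)^{\tau/\alpha-\tau}$ away from the origin. For every $t>0$,
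$$\mu(A)\le Ct^\tau+Ct^{\tau-\tau/\alpha}\int_A|f_{\rho^\pm}|\,d\mu,$$
and optimizing in $t$ gives (4). Take the $C^s$ Mercer kernel
$$K(x,u)=1+\sum_{i\ge1}i^{-2}2^{-is}\phi(2^ix)\phi(2^iu).$$
If $v\in X$ and $|v|=2^{-j}$, then $K_0-K_v=\sum_{i\ge j}i^{-2}2^{-is}\phi(2^i\cdot)$. Divide this function by its value at $0$, and call the result $\psi_j$. It takes values in $[0,1]$, vanishes outside $B(0,2^{-j})$, and has norm at most $2j^22^{js}$. Under $\rho^-$, (6) gives $e(1-2\psi_j)\le C2^{-j\tau/\alpha}$. Since $gs<\tau/\alpha$, this proves (8).

In either case, the Kullback–Leibler divergence between the two laws of $\mathbf z$ is at most $4mw(\epsilon^{1-\alpha}/2)^2=1/2$. By Pinsker's inequality, any algorithm misclassifies the origin with probability at least $1/4$ under one of them. That mistake costs $\epsilon/4$. □

The next example concerns scheme (2). Its Bayes rule is easy to learn. However, at each scale the cheapest way to reduce the hinge loss in one region creates a wrong sign in a small noisy corner.

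**Proposition 14.** *Let $n\ge2$ and $g<\tau/\alpha$. There are a compact set $X$ with the cone condition, a $C^\infty$ Mercer kernel, and a single distribution satisfying (3)–(5) with the following property. For all large $m$, with probability at least $1/4$, every minimizer in (2), for every $\lambda>0$, satisfies*
$$\mathscr R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathscr R(f_c)\ge c\,m^{-1/(2-\alpha)}.\tag{19}$$
*The Bayes rule is constant on each of the two components of $X$. The marginal is doubling, and it is uniform if $\tau=n$.*

*Proof.* *Step 1: the marginal.* For $j\ge1$, put
$$p_j=(1/j,-1/j,0,\dots,0),\qquad q_j=(1/j,\dots,1/j),\qquad\ell_j=1/(10j^2).$$
Let
$$X_0=[0,1]^n\cup\bigcup_{j\ge1}\big(p_j+[0,1]^n\big),\qquad X_1=[3,4]^n,\qquad X=X_0\cup X_1.$$
This is a compact union of unit cubes, so it satisfies the cone condition. Give it the density proportional to $\sigma^{\tau-n}$. For $x\in X$ and $r\le1$, the mass $\rho_X(B(x,r))$ is comparable to $r^n(\sigma(x)+r)^{\tau-n}$. This gives (3) and doubling. Put $\mu=\rho_X(X_0)/10$.

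For $j\ge2$, the balls $B(p_j,\ell_j)$ and $B(q_j,\ell_j)$ are pairwise disjoint, and the latter lie in $X$. Inside $B(p_j,\ell_j)$, the set $X$ coincides with $p_j+[0,\infty)^n$. At these points $\sigma(x)\ge|x-p_j|$.

Choose $0<\xi<1/4$ with $\tau/\alpha-3\xi\ge g(1+4\xi)$. Define the geometric sequences
$$r_j=2^{-j},\qquad\nu_j=r_j^\xi,\qquad\epsilon_j=r_j^{\tau/\alpha},\qquad d_j=\epsilon_j\nu_j^{-3},$$
$$\kappa_j=r_j^{-1}\nu_j^{-2},\qquad R_j=r_j^{-1}\nu_j^{-4},\qquad\lambda_j=\epsilon_j/\kappa_j.$$
Then $d_j\le R_j^{-g}$. We use only indices $j\ge j_0$, where $j_0$ is a sufficiently large constant. Set
$$A_j=B(q_j,\ell_j/2),\qquad E_j=\{x\in X:\ell_j/4\le|x-p_j|\le\ell_j/2\},$$
$$S_j=\{x\in X\cap B(p_j,\ell_j):\sigma(x)<r_j\},\qquad U=X\cap B(0,2\sqrt n/j_0).$$
The sets $A_j$ and $E_j$ have mass at least $cj^{-2\tau}\ge2\nu_j$. The simplex $S_j$ has mass $c\,\epsilon_j^\alpha$. The set $U$ contains the parts in $X$ of all the balls above with $j\ge j_0$, and $\rho_X(U)\le\mu/2$.

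*Step 2: the labels.* Let
$$f_\rho=\begin{cases}-1&\text{on }X_1,\\ 1/2&\text{on }X_0\setminus U,\\ \epsilon_j^{1-\alpha}/2&\text{on }S_j,\ j>j_0,\\ 1&\text{on the rest of }U.\end{cases}$$
For any Borel set $A$ and any $j\ge0$, separating off the sets $S_i$ with $i>j$ gives
$$\rho_X(A)\le C\epsilon_j^\alpha+2\epsilon_j^{\alpha-1}\int_A|f_\rho|\,d\rho_X.$$
Optimizing in $j$ proves (4).

*Step 3: the kernel.* Write $\phi_j(x)=\phi((x-q_j)/\ell_j)$. For $j>j_0$, define
$$G_j=d_j\phi_j,\qquad T_j(x)=2\Big(\frac{\sigma(x)}{r_j}-1\Big)\phi\Big(\frac{x-p_j}{\ell_j}\Big),\qquad F_j=G_j+T_j.$$
Then $-2\le T_j<0$ on $S_j$, and $T_j\ge0$ on $X\setminus S_j$. Moreover, $T_j\ge2\nu_j/r_j$ on $E_j$.

Let $\chi=1+\phi_{j_0}-\sum_{j>j_0}G_j$ on $X_0$, and $\chi=0$ on $X_1$. Let $\chi_1$ be the indicator of $X_1$. Both extend smoothly to $\mathbb R^n$. With $w_j=r_j^2\nu_j$ and $w_j'=1/(R_jd_j)$, put
$$K=\chi\otimes\chi+\lambda_{j_0+1}\,\chi_1\otimes\chi_1+\sum_{j>j_0}\big(w_jF_j\otimes F_j+w_j'G_j\otimes G_j\big).\tag{20}$$
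For each $k$, the $C^k$ norm of the $j$th summand is at most $C_k\ell_j^{-2k}(\nu_j+d_j/R_j)$, which is summable. So $K$ is a $C^\infty$ Mercer kernel. For large $j_0$ we also have $\lambda_{j_0+1}\le\mu$ and
$$(w_j+w_j')d_j\kappa_j=r_jd_j/\nu_j+\nu_j^2\le1/4.\tag{21}$$

The sections we need are the following, where $j>j_0$:
$$K_x=\begin{cases}2\chi,&x\in A_{j_0},\\ \chi+w_jT_j(x)F_j,&x\in E_j,\\ (1-G_j(x))\chi+G_j(x)(w_jF_j+w_j'G_j),&x\in B(q_j,\ell_j).\end{cases}\tag{22}$$
In turn, they give $\|\chi\|\le1/2$, $\|F_j\|\le\kappa_j$, and $\|G_j\|\le2R_j$. Thus $\chi-\chi_1+\sum_{j_0<j\le k}G_j$ has norm at most $CR_k$ and excess hinge risk at most $d_{k+1}\le R_k^{-g}$. This proves (8), and hence (5).

*Step 4: an event of probability at least $1/4$.* Let $J$ be the least $j>j_0$ with $m\epsilon_j^{2-\alpha}\le c_1$, where $c_1$ is a small constant independent of $j_0$. For large $m$, we have $J=O(\log m)$ and $\epsilon_J\ge c\,m^{-1/(2-\alpha)}$. Put
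$$L_j=-\frac1m\sum_{i:x_i\in S_j}y_iT_j(x_i).$$
Let $P_\pm$ be the fraction of the sample that lies in $X_0\setminus U$ and has label $\pm1$. Let $P_U$ be the fraction in $U$. We require:

(a) $P_U\le\mu$, $P_-\ge2\mu$, and $P_+-P_-\ge4\mu$;

(b) each $A_j$ and $E_j$, for $j_0\le j\le J$, contains a fraction at least $\nu_j$ of the sample;

(c) $L_j\le\epsilon_j/\nu_j$ for $j_0<j\le J$;

(d) $L_J\le0$.

By Chernoff's bound, (a) and (b) hold with probability tending to one.

For $j_0<j\le J$, we have $|\mathbb EL_j|\le C\epsilon_j$ and $\operatorname{Var}L_j\le C\epsilon_j^\alpha/m\le C\epsilon_j^2$, with $C$ independent of $j_0$. So (c) fails with probability at most $C\sum_{j>j_0}\nu_j^2\le1/16$.

If the labels on $S_J$ were fair coin tosses, (d) would have probability at least $1/2$ by symmetry. The divergence of the true law of $\mathbf z$ from that law is at most $m\int_{S_J}f_\rho^2\,d\rho_X\le Cc_1$. For small $c_1$, Pinsker's inequality shows that (d) has probability at least $3/8$.

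For large $m$, conditions (a)–(d) therefore hold together with probability at least $1/4$. Assume them from now on. By (b) and (22),
$$\Omega_{\mathbf z}(\chi)\le1/2,\qquad\Omega_{\mathbf z}(F_j)\le\kappa_j\quad(j_0<j\le J).\tag{23}$$

*Step 5: the form of a minimizer.* Let $f=\sum_ia_iK_{x_i}$ minimize (2), with $\sum_i|a_i|=\Omega_{\mathbf z}(f)$.

Suppose $\lambda>\lambda_{j_0+1}$. Deleting a term with $x_i\in X_1$ saves at least $\lambda|a_i|$ in the penalty and adds at most $\lambda_{j_0+1}|a_i|$ to $\mathscr E_{\mathbf z}$. Hence $f=0$ on $X_1$. All of $X_1$ is then misclassified, and (19) holds.

Now let $\lambda\le\lambda_{j_0+1}$. On $X_0$, (20) gives
$$f=b\chi+\sum_j(u_jF_j+v_jG_j),\qquad\text{where }v_j=w_j'\sum_ia_iG_j(x_i).$$
In particular, $f=b$ on $X_0\setminus U$.

If $b<1$, adding $t\chi$ for small $t>0$ changes the objective by at most $t(-P_++P_-+2P_U+\lambda/2)<0$. If $b>1$, divide by $b$ all coefficients with $x_i\in X_0$. The penalty does not increase, and convexity gives $V(u/b)\le V(u)+b-1$. So the objective changes by at most $(b-1)(P_U-P_-)<0$.

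Therefore $b=1$, and
$$f=1+u_jT_j\ \text{ on }X\cap B(p_j,\ell_j),\qquad f=1+(u_j+v_j-1)G_j\ \text{ on }B(q_j,\ell_j).\tag{24}$$

*Step 6: a corner is misclassified.* Let $j$ be the largest index in $(j_0,J]$ with $\lambda\le\lambda_j$. If $j<J$, then $\lambda R_j>\lambda_{j+1}R_j=c\,\epsilon_j\nu_j^{-2}$, with $c$ independent of $j_0$. Using (c) when $j<J$ and (d) when $j=J$, we get
$$(L_j)_+<\lambda R_j/4.\tag{25}$$

Suppose $u_j<1$. For small $t>0$, adding $tT_j$ to $f$ changes $\mathscr E_{\mathbf z}$ by at most $tL_j$. To see this, note that outside $S_j$ it only increases $f$ at points labeled $+1$. For $x_i\in S_j$, the convex function $u\mapsto V(y_i(1+uT_j(x_i)))$ has slope $-y_iT_j(x_i)$ on $[0,1]$, and hence at most that slope on $(-\infty,1]$.

If $u_j+v_j<1$, add $tF_j$ to $f$. By (24) and (b), the loss on $A_j$ falls by at least $td_j\nu_j$. The loss on the rest of $B(q_j,\ell_j)$ does not increase. By (c) and (23), the objective changes by at most
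$$t(-d_j\nu_j+L_j+\lambda\kappa_j)\le t\epsilon_j(-\nu_j^{-2}+\nu_j^{-1}+1)<0.$$

If instead $u_j+v_j\ge1$, then $v_j>0$. So some $i$ has $a_i>0$ and $\gamma:=G_j(x_i)\in(0,d_j]$. By (22),
$$w_j'\gamma T_j=-K_{x_i}+(1-\gamma)\chi+(w_j+w_j')\gamma F_j.$$
Add $t$ times this function to $f$, with $0<t<a_i$ small. By (21) and (23), $\Omega_{\mathbf z}$ changes by at most $t(-1+\frac12+\frac14)=-t/4$. The empirical error increases by at most $tw_j'\gamma(L_j)_+\le t(L_j)_+/R_j$. By (25), the objective again decreases.

Both cases contradict minimality, so $u_j\ge1$. By (24), $f<0$ on $S_j\cap\{\sigma<r_j/2\}$, a set of mass $2^{-\tau}\rho_X(S_j)$. By (1), the excess error is at least $c\,\epsilon_j\ge c\,\epsilon_J$. This proves (19). □

## 6. Deriving Learning Rates

Say that an algorithm is *exponentially exact* on a class of distributions if, uniformly over the class, its excess error is zero with confidence $1-Ce^{-cm}$. We first characterize when such an algorithm is guaranteed to exist.

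**Theorem 15.** *Fix $n\ge1$, an integer $s\ge2$, $\tau\ge n$, $0<\alpha\le1$, and $0<\beta<1$. The following are equivalent.*

(i) *$g>\tau$ and $g\ge\tau/(\alpha s)$.*

(ii) *For every $X$ with the cone condition, every $C^s$ Mercer kernel, and all $c_\tau,c_\alpha,c_\beta$, each $\rho\in\mathscr P$ has a Bayes rule that is almost everywhere constant on each component of $X$.*

(iii) *For all such data, some algorithm is exponentially exact on $\mathscr P$.*

*If (i) fails, then for suitable data on $[0,1]^n$ the minimax expected excess error is at least $m^{-1/(2-\alpha)}/16$.*

*Proof.* Proposition 8, together with (8) and (9), shows that (i) implies (ii).

Assume (ii). By Lemma 6 and (3), each component $X'$ has mass at least $c$. By (4),
$$\Big|\int_{X'}f_\rho\,d\rho_X\Big|=\int_{X'}|f_\rho|\,d\rho_X\ge c'.$$
Label $X'$ by the sign of $\sum_{x_i\in X'}y_i$. By Hoeffding's inequality, this majority vote is exponentially exact. So (iii) holds.

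If (i) fails, Proposition 13 gives the last assertion and excludes (iii). □

For $\alpha<1$, the threshold for scheme (2) is strictly higher.

**Theorem 16.** (i) *If $g>\tau/\alpha$, there is $\lambda^*>0$ such that scheme (2), with any fixed $\lambda\in(0,\lambda^*]$, is exponentially exact on $\mathscr P$. The constants may depend on $\lambda$.*

(ii) *If $g<\tau/\alpha$ and $n\ge2$, there are an admissible $X$, a $C^\infty$ Mercer kernel, and a distribution satisfying (3)–(5) for which scheme (2) has expected excess error at least $c\,m^{-1/(2-\alpha)}$ for all large $m$. This holds even if $\lambda$ is chosen using both $\mathbf z$ and $\rho$.*

*Proof.* Part (ii) follows from Proposition 14.

For (i), fix $\lambda\le1$ and choose $h=\sum_ja_jK_{u_j}$ with $e(h)+\lambda\sum_j|a_j|\le2c_\beta\lambda^\beta$. Moving each $u_j$ to a nearest sample point gives $h_{\mathbf z}\in\mathscr H_{K,\mathbf z}$ with $\Omega_{\mathbf z}(h_{\mathbf z})\le\sum_j|a_j|$. Comparison with $0$ in (2) gives $\|f_{\mathbf z,\lambda}\|\le1/\lambda$. So both $h_{\mathbf z}$ and $f_{\mathbf z,\lambda}$ lie in $\mathscr B_R$, where $R=(1+2c_\beta)/\lambda$.

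With confidence $1-C_\lambda e^{-c_\lambda m}$,
$$\|h-h_{\mathbf z}\|_\infty\le\lambda^\beta,\qquad\sup_{f\in\mathscr B_R}|\mathscr E_{\mathbf z}(f)-\mathscr E(f)|\le\lambda^\beta.$$
The first bound holds because $K$ is Lipschitz and, by (3), the sample meets every ball of a fixed fine cover of $X$ with that confidence. The second follows from Hoeffding's inequality on a finite uniform net of $\mathscr B_R$. Comparing $f_{\mathbf z,\lambda}$ with $h_{\mathbf z}$ now gives
$$e(f_{\mathbf z,\lambda})+\lambda\|f_{\mathbf z,\lambda}\|\le(2c_\beta+3)\lambda^\beta.$$

We finish with the Lipschitz argument of [10]. If $f_{\mathbf z,\lambda}$ had a zero in $X$, then $|f_{\mathbf z,\lambda}|\le1/2$ on a ball of radius $c\lambda^{1-\beta}$ about it. By (3) and (7), this would give $\lambda^{\tau(1-\beta)}\le C\lambda^{\alpha\beta}$. That is false for small $\lambda$, since $g>\tau/\alpha$.

Thus $f_{\mathbf z,\lambda}$ has constant sign on each component. By Theorem 15, so does $f_c$, almost everywhere. Each component has mass at least $c$, so by (7) the two signs agree when $\lambda$ is small. □

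Finally we treat smooth kernels, such as the Gaussian and polynomial kernels considered in [1, Remark 28].

**Theorem 17.** *Let $K$ be $C^\infty$, $0<\alpha\le1$, and $0<\beta<1$.*

(i) *For every $\varsigma<1$, some algorithm has expected excess error $O(m^{-\varsigma})$, uniformly over the members of $\mathscr P$ whose marginals have a given doubling constant.*

(ii) *If $\beta>1/2$, some algorithm is exponentially exact on the members of $\mathscr P$ whose marginals have a density bounded below by a positive constant.*

(iii) *If $\beta\le1/2$, take $X=[0,1]^n$, $K(x,u)=1+x\cdot u$, and suitable constants in Definition 2. Every algorithm has expected excess error at least $1/(8m)$ for some $\rho\in\mathscr P$ with uniform marginal.*

*Proof.* For (i), apply Proposition 12 with $s$ large.

For (ii), we have $g>1$, so Corollary 9 applies for large $s$. Each component of the interior of $X$ contains the interior of a cone of radius $r_*$. Hence there are finitely many, each of mass at least $c$. The cone condition also shows that $\partial X$ has no Lebesgue density point, so it is a null set. As in Theorem 15, majority vote on these components is exponentially exact.

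For (iii), let $x^1$ be the first coordinate of $x$. Take $y=\operatorname{sgn}(x^1-t)$, with $t=1/2$ or $t=1/2+1/(2m)$. Conditions (3) and (4) are clear. The function $R(x^1-t)$ has norm at most $3R$ and excess hinge risk at most $1/R$, which gives (8).

With probability at least $1/2$, no sample point falls between the two hyperplanes, and the two problems produce the same data. On this event the two excess errors sum to at least $1/(2m)$. One of the expected excess errors is therefore at least $1/(8m)$. □

*Remark 18.* Suppose that $K$ is $C^\infty$, the interior of $X$ is connected, the marginal has a density bounded below, and the Bayes rule is not almost everywhere constant. By Corollary 9, $\alpha>0$ forces $\beta\le1/2$. So the exponent $\min\{\beta,1/(2-\alpha)\}$ of [1, Remark 28] never exceeds $1/2$ for such a problem. On the other hand, Theorem 16(ii) shows that this exponent is optimal for scheme (2), under the general assumptions of [1], whenever $n\ge2$ and $1/(2-\alpha)\le\beta<\tau/(\tau+\alpha)$.

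*Remark 19.* Theorem 16 does not decide the borderline case $g=\tau/\alpha$, or the optimal threshold when $n=1$. Its example uses a specially built kernel and a domain with infinitely many corners, so the threshold may be lower for a particular kernel or domain. We have not determined the exact polynomial exponents for finite $s$, and we make no claim that (14) can be minimized efficiently.
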